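# The Size Error of a Randomization Test for Equality in Dependence Structure

Claude

*Autonomous unpublished manuscript*

**Abstract.** Seo (2018) tests whether two samples share a copula by permuting their normalized ranks and ranking them again, and proves that the rejection probability converges to the nominal level. We determine how fast it converges for the Cramér–von Mises statistic. Suppose that the samples have comparable sizes with total $N$, and that the copula has a density component and a gradient that is Hölder continuous of order $\gamma\le 1$, with singularities allowed at the boundary. Then the size error is $O(N^{-\gamma+\epsilon})$ for every $\epsilon>0$. For the usual bivariate families it is therefore of order $1/N$ up to a factor $N^\epsilon$, without any modification of the test. For every $\gamma<1$ we give copulas under which the test over-rejects by a multiple of $N^{-\gamma}$, so the exponent is sharp.

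## 1 Introduction

A distribution with continuous margins has a unique copula, which describes its dependence separately from its margins. Two populations thus have the same dependence structure when their copulas agree. If the margins were known, one could test this hypothesis exactly by permuting the probability integral transforms of the observations. With unknown margins only the ranks within each sample are available, and these are not exchangeable between samples.

Seo (2018) proposed to permute the normalized ranks nevertheless, and to normalize the margins again after each permutation. Theorem 3.2 of that paper states that the test is consistent and that its null rejection probability tends to the nominal level. The theorem gives no rate, and so does not account for the very accurate size seen in the accompanying simulations. Nor does a good rate follow from the usual linearization of the empirical copula process, whose remainder has order $N^{-1/4}$ up to logarithms (Segers, 2012).

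In this paper we show that the Cramér–von Mises version of the test has size error $O(N^{-1+\epsilon})$ under the second order condition of Segers (2012), provided the copula has a density component. More generally, the error is $O(N^{-\gamma+\epsilon})$ uniformly over a class of copulas with Hölder gradient of order $\gamma$. A matching lower bound holds for each $\gamma<1$. The results apply in every fixed dimension and allow for ties between the normalized ranks of the two samples. The ratio of the sample sizes need not converge.

Other tests of copula equality are due to Rémillard and Scaillet (2009), Quessy (2016), Lyu and Belalia (2023), Ngounou Bakam and Pommeret (2024), and Baringhaus and Grübel (2026). Beare and Seo (2020) use a related randomization to test symmetry, and Bücher et al. (2014) justify resampling under weak smoothness. To our knowledge, the size guarantees in this literature are all of first order. The same holds for the theory of Chung and Romano (2013) and Canay et al. (2017). Errors of order $1/N$ are classical for quadratic forms in sums of independent vectors (Götze, 1979; Bentkus and Götze, 1996), but ranking destroys that structure.

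Our proof compares the test with an exact but infeasible one, an idea used by Toulis (2019) for other approximate randomization tests. We show that the leading errors caused by ranking cancel between the two tests. To pass from smooth functions to rejection probabilities, we exchange coordinates between pairs of observations. The statistic is exactly quadratic in these exchanges, so the symmetrization argument of Götze (1979) becomes available.

Section 2 describes the test and the assumptions. Section 3 presents the results, and Section 4 concludes. All proofs are in the Appendix.

## 2 Application of the permutation method

We observe two independent i.i.d. samples in $\mathbb R^d$, $d\ge2$, of sizes $n$ and $m$, with continuous margins and copulas $C_1$ and $C_2$. Put $N=n+m$, $\lambda=n/N$ and $\kappa=\sqrt{nm/N}$. The samples are indexed by $I_1=\{1,\dots,n\}$ and $I_2=\{n+1,\dots,N\}$. Let $Z_i$ be the vector of probability integral transforms of observation $i$, and $\hat Z_i$ its vector of normalized ranks within its own sample.

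A permutation matters only through the set $A$ of $n$ indices sent to the first group, which we call a *split*. Put $e_i=\kappa/n$ for $i\in A$ and $e_i=-\kappa/m$ otherwise. Then $\sum e_i=0$ and $\sum e_i^2=1$. Given an $N\times d$ array $P$, define for $i\in J\in\{A,A^c\}$

$$
R_{iq}=\frac1{|J|}\sum_{l\in J}1(P_{lq}\le P_{iq}),\qquad D(u)=\sum_{i=1}^N e_i1(R_i\le u),\qquad S(A)=\|D\|^2. \tag{1}
$$

Here $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ refer to $L^2([0,1]^d)$. We call $P=\hat Z$ the *feasible* case and mark it with a hat. We call $P=Z$ the *oracle* case and mark it with a star. The observed statistic is $S_0=\hat S(I_1)=S^*(I_1)$, the square of Seo's $T^{(2)}_{n,m}$. Unless otherwise stated, $A$ is uniform and independent of the data, and $P_A$ and $E_A$ hold the data fixed.

Seo's test $\phi$ rejects when $S_0$ exceeds the $(1-\alpha)$ quantile of $\hat S(A)$ under $P_A$, and accepts when $S_0$ is smaller. Any rule may be used at equality. The oracle test uses $S^*(A)$ instead. With the usual randomization at equality, it has size exactly $\alpha$ when $C_1=C_2$ (Hoeffding, 1952).

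***Definition 2.1.*** For $0<\gamma\le1$ and $K\ge2$, let $\mathcal C(\gamma,K)$ be the class of copulas $C$ with the following properties.

(i) $C$ is differentiable on $(0,1)^d$, and with $\operatorname{logit}s=\log\{s/(1-s)\}$,

$$
|\partial_qC(u)-\partial_qC(v)|\le K\sum_{r=1}^d|\operatorname{logit}u_r-\operatorname{logit}v_r|^\gamma,\qquad q=1,\dots,d. \tag{2}
$$

(ii) On some cube $Q$ of side $1/K$, the measure $C$ is at least $1/K$ times Lebesgue measure.

For $\gamma=1$, (2) follows from Condition 4.1 of Segers (2012), which bounds $|\partial_r\partial_qC|$ by a multiple of $1/\{u_r(1-u_r)\}$. Segers verifies that condition for nonsingular bivariate Gaussian copulas and for a class of extreme-value copulas that includes the Gumbel family. Direct differentiation gives (2) for the bivariate Frank, Plackett and positively dependent Clayton copulas. Property (ii) holds for some $K$ whenever $C$ has a continuous density on $(0,1)^d$.

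An example suggests why smoothness matters. Put $k=2\pi\lceil\sqrt N\rceil$, $\delta=k^{-\gamma}$ and

$$
C_N(u)=\prod_{q=1}^du_q+\frac{\delta}{k}\sin(ku_1)\,h(u),\qquad h(u)=u_2(1-u_2)\prod_{q\ge3}u_q. \tag{3}
$$

The density of $C_N$ is $1+\delta\cos(ku_1)(1-2u_2)$. Since $\delta|\cos ks-\cos ks'|\le2|s-s'|^\gamma$, we have $C_N\in\mathcal C(\gamma,2)$ for large $N$. Ranking displaces each sample by its own error of order $N^{-1/2}$, which puts the two oscillations out of phase. A permuted group mixes the samples and shows a weaker oscillation than either, so we expect the critical value to be too small. Theorem 3.2 confirms this.

## 3 Size of the test

Assume that $C_1=C_2=C\in\mathcal C(\gamma,K)$ and $1/K\le\lambda\le1-1/K$. All bounds are uniform over such $C$ and $\lambda$.

Following Erdős et al. (2013), we write $X\prec x$, or $X=O_\prec(x)$, if for all $\epsilon,p>0$ we have $P(|X|>N^\epsilon x)\le N^{-p}$ for large $N$. We fix a sufficiently small $\eta>0$ and put $\Lambda=N^\eta$. The exponent in $\Lambda^{O(1)}$ never depends on $\eta$.

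The feasible and oracle statistics have the same linear approximation. Define

$$
\ell_{u,x}(z)=1(z\le x)-C(x)-\sum_q\partial_qC(u)\{1(z_q\le x_q)-x_q\},\qquad L(u)=\sum_ie_i\ell_u(Z_i), \tag{4}
$$

where $\ell_u=\ell_{u,u}$. For the split $I_1$ we write $a_i$ and $L_0$ in place of $e_i$ and $L$.

***Lemma 3.1.*** In both cases, $S(A)-\|L\|^2\prec N^{-\gamma/2}$. Also $S_0-\|L_0\|^2\prec N^{-\gamma/2}$.

The next lemma is the central step. When the two statistics are compared on average, the error in Lemma 3.1 is squared.

***Lemma 3.2.*** Let $F=\Phi(\|L_0\|^2,\|L\|^2)$, where $\Phi$ and its derivatives up to order two are bounded by one. Then

$$
E\big[F\{\hat S(A)-S^*(A)\}\big]\prec\Lambda N^{-\gamma}.
$$

To use this bound we must smooth the permutation distribution. Let $w$ be an even Schwartz function whose Fourier transform equals one on $[-1,1]$ and vanishes outside $[-2,2]$. Put

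$$
w_\Lambda(x)=\Lambda w(\Lambda x),\qquad H(x)=\int_{-\infty}^xw_\Lambda,\qquad G(x)=E_AH(x-S(A)).
$$

The smoothing is used only in the proofs, and it costs very little.

***Lemma 3.3.*** In both cases, $\sup_x|P_A(S(A)\le x)-G(x)|\prec\Lambda^2/N$.

We can now express the size error in the form treated by Lemma 3.2. Let $g(x)=EH(x-\|L_0\|^2)$.

***Lemma 3.4.*** For large $N$ there is a bounded $x_\alpha\ge0$ such that $g(x_\alpha)=1-\alpha$ and $f=g'(x_\alpha)\asymp1$. Suppose that the conclusions of Lemma 3.1 hold with a rate $\varrho\in[N^{-1/2},N^{-\gamma/2}]$ in place of $N^{-\gamma/2}$. Then

$$
E\phi-\alpha=f^{-1}E\big[F_\alpha\{S^*(A)-\hat S(A)\}\big]+O(\Lambda^{O(1)}\varrho^2), \tag{5}
$$

where $F_\alpha=w_\Lambda(x_\alpha-\|L_0\|^2)\,w_\Lambda(x_\alpha-\|L\|^2)$.

These lemmas give the main result.

***Theorem 3.1.*** Fix $d\ge2$, $\gamma\in(0,1]$, $K\ge2$, $\alpha\in(0,1)$ and $\epsilon>0$. There is a constant $K'$ such that

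$$
|E\phi-\alpha|\le K'N^{-\gamma+\epsilon}
$$

whenever $C_1=C_2\in\mathcal C(\gamma,K)$ and $1/K\le n/N\le1-1/K$. One constant serves all $\alpha$ in a compact subset of $(0,1)$.

For $\gamma<1$ the exponent cannot be increased.

***Theorem 3.2.*** Fix $d\ge2$, $\gamma\in(0,1)$, $K\ge2$ and $\alpha\in(0,1)$. Let $C_1=C_2=C_N$ be given by (3), and let $1/K\le n/N\le1-1/K$. There is $c>0$ such that, for all large $N$,

$$
E\phi-\alpha\ge cN^{-\gamma}.
$$

Consequently, the supremum of $|E\phi-\alpha|$ over $\mathcal C(\gamma,K)$ is $N^{-\gamma+o(1)}$.

***Remark 3.1.*** Seo (2018) assumes that the partial derivatives are continuous on the closed cube. That condition neither implies ours nor follows from it, and it excludes Gaussian copulas with nonzero correlation (Segers, 2012). The copulas $C_N$ satisfy it and have densities between $1/2$ and $3/2$. Letting $\gamma$ be small in Theorem 3.2 shows that these properties alone give no uniform polynomial rate.

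***Remark 3.2.*** In practice one draws $n_\pi$ random splits and rejects if fewer than $j=\alpha(n_\pi+1)$ of them give a statistic at least $S_0$, with $j$ an integer. Put $\hat p=P_A(\hat S(A)\ge S_0)$. The rejection probability is $P(\hat p<U)$, where $U$ is an independent $\mathrm{Beta}(j,n_\pi+1-j)$ variable with mean $\alpha$. The event $\{\hat p\le a\}$ is the rejection region of a version of $\phi$ at nominal level $a$. Theorem 3.1 therefore gives size error $O(N^{-\gamma+\epsilon}+e^{-cn_\pi})$, with $c>0$ depending on $\alpha$.

## 4 Final remarks

Ranking again after each permutation does more than restore the correct limit. It reproduces the size of the exact oracle test up to an error that is essentially the square of the variation of $\nabla C$ over distances $N^{-1/2}$.

Our results are confined to the $L^2$ statistic and to samples of comparable size. We have not removed the factor $N^\epsilon$, and we prove no lower bound at $\gamma=1$.

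## Appendix A: Proofs

A quantity is *negligible* if it is $O(N^{-p})$ for every $p$. An event is *overwhelming* if its complement has negligible probability. The variables to which we apply $\prec$ are bounded by powers of $N$, so such bounds pass to expectations.

A uniform split has the law of independent Bernoulli($\lambda$) labels conditioned on an event of probability at least $1/(N+1)$. The usual exponential inequalities therefore apply to it in the sense of $\prec$.

***Lemma A.1.*** The following hold uniformly over arrays $P$ in which no value occurs more than twice in a column.

(i) For every split, $|D(u)-D(u')|=O(N^{1/2}|u-u'|+N^{-1/2})$. Exchanging two entries of a column, or an element of $A$ with one of $A^c$, changes $D$ uniformly by $O(N^{-1/2})$.

(ii) If $\bar R_i$ are the normalized ranks in the pooled array, then $R_i-\bar R_i\prec N^{-1/2}$ and $\|D\|_\infty\prec1$.

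(iii) If exchanging an element of $A$ with one of $A^c$ changes $X(A)$ by $O_\prec(x)$, then $E_A[e_iX]\prec N^{-1/2}x$.

**Proof of Lemma A.1.** An interval of length $s$ contains $O(Ns+1)$ of the $R_{iq}$. Each exchange moves all but two of the $R_i$ by $O(1/N)$. This gives (i).

Hoeffding's inequality and a union bound give $R_i-\bar R_i\prec N^{-1/2}$ and $\sup_u|\sum e_i1(\bar R_i\le u)|\prec1$. The latter sum differs from $D(u)$ in $O_\prec(\sqrt N)$ terms, which gives (ii).

For (iii), write $E_A[e_iX]=(\kappa/N)\{E_A[X\mid i\in A]-E_A[X\mid i\notin A]\}$. The two conditional laws can be coupled by one exchange. ∎

We next record some facts about the data. For $J\in\{A,A^c\}$ and $b\in\{1,2\}$, call $J_b=J\cap I_b$ a *cell*, and put $\lambda_J=|J_1|/|J|$. Since $\lambda_J-\lambda\prec N^{-1/2}$, we may condition on a split with this property.

For a union of cells $V$, let $\mathbb F_{V,q}$ be the empirical distribution function of $(Z_{iq})_{i\in V}$. Put

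$$
\nu_V(u)=(\mathbb F_{V,q}(u_q)-u_q)_{q\le d},\qquad \beta_V(u)=N^{-1/2}\sum_{i\in V}\{1(Z_i\le u)-C(u)\},\qquad \sigma_q^2=u_q(1-u_q).
$$

Bernstein's inequality on a grid gives, uniformly in the arguments,

$$
\nu_{V,q}(u)\prec\sigma_qN^{-1/2}+N^{-1},\qquad \beta_V(u)-\beta_V(u')\prec(|u-u'|+N^{-1})^{1/2}. \tag{6}
$$

In each column of each cell, the gaps are $O_\prec(1/N)$, and every interval of length $1/N$ contains $O_\prec(1)$ observations. These facts persist when any two observations are replaced by arbitrary values. Hence so do all bounds derived from them.

Let $\Delta X$ be the largest change in $X$ caused by replacing one observation, and let $E_i$ integrate over $Z_i$ alone. We repeatedly use

$$
|E_i[XY]|\le(\sup_{Z_i}\Delta X)\,E_i|Y|\qquad\text{if }E_iY=0. \tag{7}
$$

Put $\mathcal U=[\Lambda/N,1-\Lambda/N]^d$ and $\omega(u)=\max_q(N\sigma_q^2)^{-1/2}$. Then $\omega\ge N^{-1/2}$, and $\int_{\mathcal U}\omega^t\prec N^{-t/2}$ for $0<t\le2$. Since $D,L\prec1$, the complement of $\mathcal U$ contributes $O_\prec(\Lambda/N)$ to $S$ and to $\|L\|^2$.

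Say that $x$ is *near* $u\in\mathcal U$ if $x_q-u_q\prec\sigma_qN^{-1/2}$ for all $q$. For $x,x'$ near $u$, (2) gives

$$
\nabla C(x)-\nabla C(u)\prec\omega^\gamma,\qquad\text{and}\qquad \nabla C(x)-\nabla C(x')\prec\mu(u)\ \text{ if }x-x'\prec1/N, \tag{8}
$$

with $\mu=\omega^{2\gamma}$. For $C_N$ we may instead take $\mu=N^{-(1+\gamma)/2}$.

In Taylor expansions we multiply $C$ by a smooth cutoff equal to one on $[\Lambda/2N,1-\Lambda/2N]^d$. This makes it continuously differentiable on $\mathbb R^d$, with gradient $O(N)$, and affects only events of negligible probability.

Our next lemma writes the ranks in terms of thresholds. With $y=\nu_{I_1}-\nu_{I_2}$, the linearized thresholds are

$$
\theta^{*\circ}_{J,1}=\theta^{*\circ}_{J,2}=u-\nu_J,\qquad \hat\theta^\circ_{J,1}=u-\nu_J-(1-\lambda_J)y,\qquad \hat\theta^\circ_{J,2}=u-\nu_J+\lambda_Jy. \tag{9}
$$

For $i\in J_b$ we write $\theta_i^\circ=\theta^\circ_{J,b}$.

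***Lemma A.2.*** In both cases there are vectors $\theta_{J,b}(u)$ and $\theta_i(u)$ near $u\in\mathcal U$ with the following properties.

(i) $\theta_i$ does not depend on $Z_i$, and $1(R_{iq}\le u_q)=1(Z_{iq}\le\theta_{iq})$ almost surely.

(ii) For $i\in J_b$, each of $\theta_i-\theta_{J,b}$, $\Delta\theta_i$ and $\Delta\theta_{J,b}$ is $O_\prec(1/N)$. Also $\theta_{J,b}(u)-\theta_{J,b}(u')\prec|u-u'|+1/N$.

(iii) $\theta_i-\theta_i^\circ\prec N^{-3/4}$. If $X\prec x_0$ and $\Delta X\prec x_1$, then

$$
E[X(\theta_i-\theta_i^\circ)]\prec N^{-1/2}x_1+N^{-1}x_0. \tag{10}
$$

**Proof of Lemma A.2.** We work in one column and drop its index. For $i\in J_b$ we have $R_i=\psi_{J,b}(Z_i)$. In the oracle case $\psi_{J,b}=\mathbb F_J$. In the feasible case $\psi_{J,b}=\hat{\mathbb F}_J\circ\mathbb F_{I_b}$, where $\hat{\mathbb F}_J$ is the empirical distribution function of $(\hat Z_l)_{l\in J}$.

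Let $\psi_i(z)$ be the value of $R_i$ when $Z_i$ is set to $z$. It is nondecreasing in $z$. Define

$$
\theta_{J,b}=\inf\{z:\psi_{J,b}(z)>u\},\qquad \theta_i=\inf\{z:\psi_i(z)>u\}.
$$

Then (i) holds. Replacing one observation changes $\psi_{J,b}$ uniformly by $O(1/N)$, and so $\psi_i=\psi_{J,b}+O(1/N)$. Moreover, $\psi_{J,b}$ jumps by at least $1/N$ at each observation of $J_b$. The bound on the gaps gives (ii).

Counting the members of $J$ with $R_i\le u$ gives

$$
\lambda_J\mathbb F_{J_1}(\theta_{J,1})+(1-\lambda_J)\mathbb F_{J_2}(\theta_{J,2})=u+O(1/N).
$$

In the oracle case $\theta_{J,1}=\theta_{J,2}$. In the feasible case $\mathbb F_{I_1}(\theta_{J,1})=\mathbb F_{I_2}(\theta_{J,2})+O(1/N)$, because both sides are within $O(1/N)$ of $\inf\{v:\hat{\mathbb F}_J(v)>u\}$.

Substitute $\mathbb F_V(s)=s+\nu_V(s)$ and solve. Up to $O(1/N)$, we obtain (9) with each $\nu_V$ evaluated at a threshold instead of at $u$. By (6), $x=\max_b|\theta_{J,b}-u|$ satisfies $x\prec\{(\sigma^2+x)/N\}^{1/2}+1/N$. Thus the thresholds are near $u$.

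It also follows that $\theta_i-\theta_i^\circ$ is, up to $O_\prec(1/N)$, a bounded linear combination of terms

$$
\nu_V(\theta)-\nu_V(u)=\frac1{|V|}\sum_{j\in V}\{1(Z_j\le\theta)-\theta-1(Z_j\le u)+u\},
$$

where $\theta$ is a cell threshold. These terms are $O_\prec(N^{-3/4})$ by (6).

In the $j$th summand, recompute $\theta$ with $Z_j$ set to a fixed value. This moves $\theta$ by $O_\prec(1/N)$ and changes $O_\prec(1)$ indicators in all. The average therefore changes by $O_\prec(1/N)$. The new summand has $E_j$-mean zero and absolute mean $O_\prec(N^{-1/2})$, so (7) gives (10). ∎

For $u\in\mathcal U$ put

$$
\tau(x)=C(x)-C(u)-\nabla C(u)\cdot(x-u),\qquad \chi_i=\ell_{u,\theta_i}(Z_i)-\ell_u(Z_i).
$$

Since $\sum e_i=0$, Lemma A.2(i) gives the exact decomposition

$$
D=L+M+B+r,\qquad M=\sum_ie_i\chi_i,\qquad B=\sum_ie_i\tau(\theta_i),\qquad r=\sum_q\partial_qC(u)\,r_q(u_q), \tag{11}
$$

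where $r_q(s)=\sum_ie_i1(R_{iq}\le s)=O(N^{-1/2})$. We have $E_i\chi_i=0$ and $E_i|\chi_i|\prec N^{-1/2}$. By (8), $B\prec\omega^\gamma$ and $\Delta B\prec N^{-1/2}\omega^\gamma$. By Lemma A.2(ii),

$$
L+M=\sum_{J,b}\sum_{i\in J_b}e_i\ell_{u,\theta_{J,b}}(Z_i)+O_\prec(N^{-1/2}). \tag{12}
$$

In particular, (6) gives $M\prec N^{-1/4}$.

**Proof of Lemma 3.1.** We use the following result of Bousquet et al. (2020, Theorem 4). Let $g_1,\dots,g_N$ be functions of independent variables $Z_1,\dots,Z_N$, with $E_ig_i=0$ and $|g_i|\le b_0$. Suppose that $g_i$ changes by at most $b_1$ when a variable other than $Z_i$ is replaced. Then, for $p\ge2$,

$$
\Big\|\sum_ig_i\Big\|_{L^p}\le12\sqrt2\,pNb_1\lceil\log_2N\rceil+4b_0\sqrt{pN}.
$$

Let $L^{(i)}$ be $L$ without its $i$th summand. Then

$$
\int_{\mathcal U}LM=\sum_ig_i+O_\prec(N^{-1/2}),\qquad g_i=e_i(1-E_i)\int_{\mathcal U}L^{(i)}(u)\{\ell_u(R_i)-\ell_u(Z_i)\}\,du.
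$$

In $g_i$, truncate $L^{(i)}$ at $\pm N^\epsilon$ and the coordinates of $R_i-Z_i$ at $\pm N^{\epsilon-1/2}$. With overwhelming probability this changes nothing.

We have $\int|\ell_u(z)-\ell_u(z')|\,du=O(|z-z'|)$. Replacing another observation changes $L^{(i)}$ by $O(N^{-1/2})$ and $R_i$ by $O(1/N)$. We may thus take $b_0=O(N^{2\epsilon-1})$ and $b_1=O(N^{\epsilon-3/2})$, which yields $\int_{\mathcal U}LM\prec N^{-1/2}$. Squaring (11) now gives

$$
S-\|L\|^2=2\int_{\mathcal U}LB+O_\prec(N^{-1/2}+N^{-\gamma}). \tag{13}
$$

Since $\int_{\mathcal U}LB\prec N^{-\gamma/2}$, the first claim follows. The second holds because the law of $(S^*(A),\|L\|)$ is the same for every split. ∎

**Proof of Lemma 3.2.** Let $p_q$ be the convolution of $\partial_qC$, in logit coordinates, with a smooth compactly supported density of width $N^{-1/2}$. By (2),

$$
p_q-\partial_qC=O(N^{-\gamma/2}),\qquad \partial_jp_q=O(N^{(1-\gamma)/2}\sigma_j^{-2}). \tag{14}
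$$

Note also that $\Delta F\prec N^{-1/2}$, and that mixed second differences of $F$ are $O_\prec(1/N)$.

*Step 1: ties.* Write

$$
r_q(s)=\kappa(\lfloor ns\rfloor/n-\lfloor ms\rfloor/m)+r_q'(s),
$$

and correspondingly $r=r^0+r'$. The term $r^0$ is deterministic. The term $r'$ vanishes in the oracle case.

A column of $\hat Z$ has one tied pair at each multiple of $1/n_0$, where $n_0=\gcd(n,m)$. Each tied pair inside $J$ contributes $\mp\kappa/|J|$ to $r_q'$ on an interval of length $1/|J|$. The sign is opposite for $A$ and $A^c$.

Apply Bernstein's inequality to the split. Uniformly over intervals of length $t$, the group $J$ has $|J|t$ entries and $(|J|/N)^2n_0t$ tied pairs in the interval, each up to $O_\prec(\sqrt{Nt+1})$. Hence $J$ contributes

$$
\mp\kappa n_0t/N^2+O_\prec\big(N^{-1}(t+1/N)^{1/2}\big)
$$

to $\int_s^{s+t}r_q'$. The leading terms cancel, and $\int_s^{s+t}r_q'\prec N^{-1}(t+1/N)^{1/2}$.

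Suppose that $X\prec1$ has increments $O_\prec((t+1/N)^{1/2})$ over distances $t$. Then $\int Xr'_q\prec1/N$ uniformly over intervals. To see this, approximate $X$ by step functions on successive dyadic subdivisions. Each of the first $\lceil\log_2N\rceil$ refinements changes the integral by $O_\prec(1/N)$, and the final remainder has the same order.

By (6), (12), (14) and Lemma A.2(ii), $(L+M)\partial_qC$ is within $O_\prec(N^{-\gamma/2})$ of a finite sum of such functions $X$, each multiplied by one or two of the $p_j$. These multipliers have variation $O_\prec(N^{(1-\gamma)/2})$ along coordinate lines in $\mathcal U$. Integration by parts in $u_q$ gives

$$
\int_{\mathcal U}(L+M)r'\prec N^{-(1+\gamma)/2}.
$$

The other terms of $D^2$ involving $r'$ obey the same bound. We may therefore delete $r'$ from (11), at a cost $O_\prec(N^{-(1+\gamma)/2})$ in $S$.

*Step 2: the terms involving $M$ or $r^0$.* Fix the split and $u\in\mathcal U$. The terms $2Lr^0+(r^0)^2$ are common to both cases. Both $Br^0$ and, by (7), $E[FM(B+r^0)]$ are $O_\prec(N^{-1/2}\omega^\gamma)$. It remains to study $E[F(2LM+M^2)]$.

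We first show that $E[F\chi_i\chi_j]\prec N^{-2}$ for $i\ne j$. Write $\chi_i=\chi_i'+\chi_i''$, where $\chi'_i$ is computed with $Z_j$ set to a fixed value. Both parts have $E_i$-mean zero, and

$$
E_i|\chi_i'|\prec N^{-1/2},\qquad E_i\sup_{Z_j}|\chi_i''|\prec1/N.
$$

Decompose $\chi_j$ in the same way. In $E[F\chi_i'\chi_j']$ we may replace $F$ by its mixed second difference in $(Z_i,Z_j)$. In $E[F\chi_i'\chi_j'']$ we may replace it by its first difference in $Z_j$, and symmetrically in $E[F\chi_i''\chi_j']$. These terms and $E[F\chi_i''\chi_j'']$ are all $O_\prec(N^{-2})$. Thus the off-diagonal part of $E[FM^2]$ is $O_\prec(1/N)$.

Let $F_1=2(\partial_2\Phi)L$ and $F_0=2(\partial_1\Phi)L_0$ be the gradients of $F$ in $L$ and $L_0$. Both are uniformly $O_\prec(1)$. Let the superscript $(i)$ denote omission of the $i$th summands of $L$ and $L_0$. Then

$$
FL=F^{(i)}L^{(i)}+e_iF^{(i)}\ell_u(Z_i)+L^{(i)}\langle e_iF_1^{(i)}+a_iF_0^{(i)},\ell_\cdot(Z_i)\rangle+O_\prec(1/N).
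$$

Put $V(x)=E\ell_{u,x}(Z_1)^2$ and $\Gamma_x(v)=E[\ell_v(Z_1)\ell_{u,x}(Z_1)]$. Multiply the expansion by $e_i\chi_i$, integrate over $Z_i$, and restore the omitted summands. Together with the diagonal part of $E[FM^2]$, this gives

$$
E[F(2LM+M^2)]=\sum_iE\big[e_i^2F\{V(\theta_i)-V(u)\}+2e_iL\langle e_iF_1+a_iF_0,\Gamma_{\theta_i}-\Gamma_u\rangle\big]+O_\prec(1/N).
$$

The functions $V(x)$ and $\Gamma_x(v)$ are polynomials, with bounded coefficients, in values of $C$ and its margins. Each coordinate of their arguments is $x_q$, $v_q$ or $x_q\wedge v_q$. The margins inherit (2) by the Arzelà–Ascoli theorem.

For $x$ near $u$, both functions therefore have linear expansions in $x-u$ with error $O_\prec(N^{-1/2}\omega^\gamma)$. The exception is the set of $v$ with $|v_q-u_q|\le|x_q-u_q|$ for some $q$. Its measure and the error on it are both $O_\prec(N^{-1/2})$. Using (10), we obtain

$$
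E[F(2LM+M^2)]=\sum_iE[(e_i^2X_1+e_ia_iX_2)\cdot(\theta_i^\circ-u)]+O_\prec(N^{-1/2}\omega^\gamma).
$$

The vectors $X_1,X_2$ are the same in both cases and do not depend on $i$. They satisfy $X_j\prec1$ and $\Delta X_j\prec N^{-1/2}$. Now (9) gives

$$
\sum_ie_i^2(\hat\theta_i^\circ-\theta_i^{*\circ})=0,\qquad \sum_ie_ia_i(\hat\theta_i^\circ-\theta_i^{*\circ})=\{\lambda_{A^c}(1-\lambda_{A^c})-\lambda_A(1-\lambda_A)\}\,y\prec1/N.
$$

So $E[F(2LM+M^2)]$ differs between the two cases by $O_\prec(N^{-1/2}\omega^\gamma)$.

*Step 3: linearizing the thresholds.* Let $B^\circ=\sum e_i\tau(\theta_i^\circ)$. Like $B$, it satisfies $B^\circ\prec\omega^\gamma$ and $\Delta B^\circ\prec N^{-1/2}\omega^\gamma$. We have

$$
F\{(L+B)^2-(L+B^\circ)^2\}=\sum_ie_iY_i\cdot(\theta_i-\theta_i^\circ),
$$

where

$$
Y_i=F(2L+B+B^\circ)\int_0^1\nabla\tau\big(\theta_i^\circ+t(\theta_i-\theta_i^\circ)\big)\,dt.
$$

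By (8), $Y_i\prec\omega^\gamma$ and $\Delta Y_i\prec N^{-1/2}\omega^\gamma+\mu$. Apply (10) and combine the three steps:

$$
E[F(\hat S-S^*)]=\int_{\mathcal U}E\big[F\{(L+\hat B^\circ)^2-(L+B^{*\circ})^2\}\big]+O_\prec\Big(\Lambda N^{-(1+\gamma)/2}+\int_{\mathcal U}\mu\Big). \tag{15}
$$

*Step 4: integration by parts.* Since $\int_{\mathcal U}\omega^{2\gamma}\prec N^{-\gamma}$, only $\int_{\mathcal U}E[FL(\hat B^\circ-B^{*\circ})]$ remains to be bounded. Put

$$
\mathcal J_s(x,y)=sC(x-(1-s)y)+(1-s)C(x+sy)-C(x).
$$

By (9),

$$
\hat B^\circ-B^{*\circ}=\kappa\{\mathcal J_{\lambda_A}(u-\nu_A,y)-\mathcal J_{\lambda_{A^c}}(u-\nu_{A^c},y)\}.
$$

The expression $\mathcal J_s$ vanishes when $C$ is affine. At the arguments in question, (8) therefore gives

$$
\mathcal J_s,\ \partial_s\mathcal J_s\prec N^{-1/2}\omega^\gamma,\qquad \nabla\mathcal J_s\prec\omega^\gamma,\qquad \Delta\nabla\mathcal J_s\prec\omega^{2\gamma}. \tag{16}
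$$

We may thus replace $\lambda_A$ and $\lambda_{A^c}$ by $\lambda$.

Write $\beta(x)=\sum e_i\{1(Z_i\le x)-C(x)\}$. Its margins are $\beta_q=\kappa(\nu_A-\nu_{A^c})_q$, and $L=\beta-\sum_j(\partial_jC)\beta_j$. By (14) we may replace $\partial_jC$ here by $p_j$. With $\nu^t=t\nu_A+(1-t)\nu_{A^c}$, define

$$
\Xi_{q,t}(x,v)=E\Big[F\Big\{\beta(x)-\sum_jp_j(x)\beta_j(x_j)\Big\}\beta_q(x_q)\,\mathcal J_\lambda(v-\nu^t(x),y(x))\Big].
$$

Up to $O_\prec(N^{-\gamma})$, the remaining term equals

$$
-\sum_q\int_0^1\int_{\mathcal U}\partial_{v_q}\Xi_{q,t}(u,u)\,du\,dt.
$$

We transfer the derivative from $v_q$ to $x_q$. For this we need a Lipschitz bound in $x_q$.

First hold the $p_j$ fixed. Then $\Xi_{q,t}=E[F\Psi(W(x))]$, where $W=(\beta,(\beta_j)_j,\sqrt N\nu^t,\sqrt Ny)$ is a sum of independent centered terms $W_i$. Their increments $d_i=W_i(x')-W_i(x)$ satisfy $E|d_i|=O(N^{-1/2}|x-x'|)$.

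Take $|x-x'|\le N^{-2}$ and change the terms one at a time. The $i$th change contributes

$$
E\Big[d_i\cdot F\int_0^1\nabla\Psi(W^{[i]}+sd_i)\,ds\Big].
$$

The intermediate sums $W^{[i]}$ are within $O_\prec(N^{-1/2})$ of $W(x)$, so (16) applies to them. It shows that the factor multiplying $d_i$ varies with $Z_i$ by $O_\prec(N^{-1/2}\omega^{2\gamma})$. By (7), the local Lipschitz constant is $O_\prec(\omega^{2\gamma})$.

Next let the $p_j$ vary. By (14), (16) and $\beta_q\prec\sigma_q$, this adds

$$
O_\prec(N^{-\gamma/2}\omega^\gamma/\sigma_q)=O_\prec(N^{(1-\gamma)/2}\omega^{1+\gamma}).
$$

Both bounds have integral $O_\prec(N^{-\gamma})$ over $\mathcal U$. Up to that error, we may replace $\partial_{v_q}\Xi_{q,t}(u,u)$ by the total derivative of $\Xi_{q,t}(u,u)$ in $u_q$. This derivative integrates to boundary values, which are $O_\prec(\sigma_qN^{-1/2})=O_\prec(\Lambda/N)$. ∎

For the remaining lemmas we introduce some extra randomness. By Definition 2.1(ii), an i.i.d. sample $Z'$ from $C$ can be generated so that each observation is *marked* with probability $K^{-d-1}$, and marked observations are uniform on $Q$.

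Given $t\in[\Lambda,N/\Lambda]$, let $n_t=\lceil\Lambda^{1/2}N/t\rceil$. Consider the pairs $(2l-1,2l)$, $l\le n_t$, which lie in $I_1$. Draw independent fair signs $s_l$. Exchange the first coordinates of pair $l$ if both members are marked and $s_l=-1$. The resulting sample $Z$ is again i.i.d. from $C$. Let $\mathcal G$ be generated by $Z'$ and the marks.

***Lemma A.3.*** Fix $p$. Let $A^0=I_1$, and let $A^1,\dots,A^p$ be independent uniform splits. If $t\le\sum_{b=0}^p|t_b|\le(2p+1)t$, then in both cases

$$
E\Big|E\Big[\exp\Big(\mathrm i\sum_bt_bS(A^b)\Big)\Bigm|\mathcal G\Big]\Big|
$$

is negligible, uniformly in $t,t_0,\dots,t_p$.

**Proof of Lemma A.3.** We may assume $t_0\ge0$. Fix an integer $T$, and place $4T$ equal cubes consecutively along the diagonal of $Q$. In the $j$th run of four, call the first three $Q_j^-,Q_j,Q_j^+$. A marked pair has *type* $j$ if $Z'_{2l-1}\in Q_j^-$ and $Z'_{2l}\in Q_j^+$.

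Call such a pair *left* if $l$ is odd and both members lie in every $A^b$. Call it *right* if $l$ is even and, for every $b$, both members lie in $A^b$ when $t_b\ge0$ and outside $A^b$ when $t_b<0$.

With overwhelming probability there are $\asymp n_t$ left pairs and $\asymp n_t$ right pairs of each type, and $|R_i-Z_i|\le N^{-1/4}$ for all $i$ and all these splits. Condition on everything except the signs of the left and right pairs. The event just described does not depend on those signs.

No split separates a left or right pair. Changing its sign therefore exchanges two ranks in the first column and leaves all other ranks unchanged. It follows that for the split $A^b$,

$$
D=D^b+\tfrac12\sum_ls_le^b_{2l}V_l^b,
$$

where $D^b$ does not depend on these signs and

$$
V^b_l(u)=\{1(R_{2l-1,1}\le u_1)-1(R_{2l,1}\le u_1)\}\{1(R_{2l-1,-1}\le u_{-1})-1(R_{2l,-1}\le u_{-1})\}.
$$

The ranks in $V_l^b$ are those before the exchange, and the index $-1$ denotes all coordinates but the first.

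Each $V_l^b$ is an indicator. For type $j$, it equals one on $Q_j$ apart from a thin boundary layer. Different types have disjoint supports. Thus $\sum t_bS(A^b)$ is a constant plus $T$ independent quadratic polynomials in the signs, one for each type.

Consider one such polynomial $\mathcal P$. For a left pair $l$ and a right pair $l'$, the coefficient of $s_ls_{l'}$ is

$$
c_{ll'}=\tfrac12\sum_bt_be_{2l}^be_{2l'}^b\langle V_l^b,V_{l'}^b\rangle\asymp t/N,
$$

because all summands are nonnegative.

Apply the Cauchy–Schwarz inequality in the left signs, as in Götze (1979). With an independent copy $\tilde s$ of the right signs,

$$
|Ee^{\mathrm i\mathcal P}|^2\le E\prod_l|\cos x_l|,\qquad x_l=\sum_{l'}c_{ll'}(s_{l'}-\tilde s_{l'}).
$$

Since $n_t(t/N)^2=O(\Lambda^{-1/2})$, all $|x_l|\le1$ with overwhelming probability. The product is then at most

$$
\exp\Big(-\tfrac12\sum_lx_l^2\Big)\le\exp\Big\{-\frac{(\sum_lx_l)^2}{2n_t}\Big\}.
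$$

The variable $n_t^{-1/2}\sum_lx_l$ is a sum of $\asymp n_t$ comparable independent terms. Its standard deviation is $\asymp n_tt/N\asymp\Lambda^{1/2}$. The Berry–Esseen theorem gives

$$
|Ee^{\mathrm i\mathcal P}|^2=O(\Lambda^{-1/2}+n_t^{-1/2})=O(\Lambda^{-1/2}).
$$

The product over types is $O(\Lambda^{-T/4})$, and $T$ is arbitrary. ∎

**Proof of Lemma 3.3.** For any real random variable $Y$, the derivative of $EH(x-Y)$ is $O(\Lambda)$. Its Fourier transform agrees with the characteristic function of $Y$ on $[-\Lambda,\Lambda]$. Esseen's smoothing inequality (Petrov, 1975, Chapter V) therefore gives, for $T>\Lambda$,

$$
\sup_x|P(Y\le x)-EH(x-Y)|=O\Big(\int_\Lambda^T|Ee^{\mathrm itY}|\frac{dt}t+\frac\Lambda T\Big). \tag{17}
$$

Apply this under $P_A$, with $Y=S(A)$ and $T=N/\Lambda$. By Lemma A.3,

$$
E|E_Ae^{\mathrm itS(A)}|^2=Ee^{\mathrm it\{S(A^1)-S(A^2)\}}
$$

is negligible on the range of integration. Markov's inequality completes the proof. ∎

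For bounded $x$, the maps $v\mapsto H(x-\|v\|^2)$ and $v\mapsto w_\Lambda(x-\|v\|^2)$ on $L^2$ have derivatives up to order three bounded by $\Lambda^{O(1)}$. We use this below without further comment.

***Lemma A.4.*** For bounded $x$ and any array $P$ as in Lemma A.1, exchanging two entries of the first column changes $G(x)$ by $O(\Lambda^{O(1)}/N)$.

**Proof of Lemma A.4.** Let the entries be $P_{i1}<P_{j1}$, and let primes denote values after the exchange. Put $\Theta(z)=\int_{u\ge z}D(u)\,du$. By Lemma A.1(i) and Taylor's theorem, the change in $G(x)$ is

$$
-2E_A\Big[w_\Lambda(x-S)\sum_le_l\{\Theta(R_l')-\Theta(R_l)\}\Big]+O(\Lambda^{O(1)}/N).
$$

For $l\in\{i,j\}$, Lemma A.1(ii) lets us replace $R_l$ and $R_l'$ by the pooled ranks, which do not depend on $A$. Parts (i) and (iii) then bound these two terms by $O(\Lambda^{O(1)}/N)$.

Any other rank changes only if $P_{i1}\le P_{l1}<P_{j1}$. For such $l$ in group $J$,

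$$
R_{l1}'-R_{l1}=\operatorname{sgn}(e_l)\{1_A(j)-1_A(i)\}/|J|.
$$

Let $\Theta_1(z)=-\int_{u_{-1}\ge z_{-1}}D(z_1,u_{-1})\,du_{-1}$. By Lemma A.1(i), the remaining sum equals

$$
\{1_A(j)-1_A(i)\}\,Y+O(1/N),\qquad Y=\kappa^{-1}\sum_le_l^2\,\Theta_1(R_l)\prec N^{-1/2},
$$

where $l$ runs over these indices.

Exchanging the group memberships of $i$ and $j$ preserves the law of $A$ and reverses the sign of $1_A(j)-1_A(i)$. It changes $Y$ by $O(1/N)$ and $w_\Lambda(x-S)$ by $O(\Lambda^{O(1)}N^{-1/2})$. The expectation is therefore $O(\Lambda^{O(1)}/N)$. ∎

**Proof of Lemma 3.4.** *Step 1: the point $x_\alpha$.* Let $\mathbb C$ be centered Gaussian in $L^2$ with the covariance of $\ell_\cdot(Z_1)$. Lindeberg's replacement argument shows that, for bounded $x$, replacing $L_0$ by $\mathbb C$ changes $g(x)$ and $g'(x)$ by $O(\Lambda^{O(1)}N^{-1/2})$.

With the cubes from Lemma A.3, put $v=\sum_{j\le T}c_j1_{Q_j}$ and $\psi(z)=\langle\ell_\cdot(z),v\rangle$. Take $z\in Q_j^-$ and $z'\in Q_j^+$, and obtain $\tilde z,\tilde z'$ by exchanging their first coordinates. Then

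$$
\psi(z)+\psi(z')-\psi(\tilde z)-\psi(\tilde z')=c_j|Q_j|.
$$

Definition 2.1(ii) now bounds $E\psi(Z_1)^2$ below by a positive multiple of $\|v\|^2$. So, for every $T$, the covariance has $T$ eigenvalues bounded away from zero. The characteristic function of $\|\mathbb C\|^2$ consequently decays faster than any power, uniformly over the class.

It follows that the distribution function $\mathcal F$ of $\|\mathbb C\|^2$ has a bounded density, and that $g-\mathcal F$ and $g'-\mathcal F'$ tend to zero uniformly on bounded sets.

Markov's inequality gives $\mathcal F(x_0)\ge1-\alpha/2$ at $x_0=2(d+1)^2/\alpha$. Hence some $x_\alpha\in(0,x_0)$ satisfies $g(x_\alpha)=1-\alpha$. Gaussian measures are log-concave (Borell, 1974), so $\log\mathcal F$ is concave on $(0,\infty)$. Therefore

$$
\frac{\mathcal F'(x_\alpha)}{\mathcal F(x_\alpha)}\ge\frac{\log(1-\alpha/2)-\log\mathcal F(x_\alpha)}{x_0}.
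$$

Since $\mathcal F(x_\alpha)=1-\alpha+o(1)$, we get $f\asymp1$. This holds uniformly for $\alpha$ in compact subsets of $(0,1)$.

*Step 2: the critical value.* The variable $E_AH(x_\alpha-\|L\|^2)$ has mean $g(x_\alpha)$. Replacing $Z_i$ adds $e_iv$ to $L$, where $v$ is bounded and does not depend on $A$. By Taylor's theorem and Lemma A.1(iii), the variable changes by $O(\Lambda^{O(1)}/N)$. The bounded differences inequality puts it within $O_\prec(\Lambda^{O(1)}N^{-1/2})$ of its mean. The same argument applies with $w_\Lambda$ in place of $H$.

Since $S-\|L\|^2\prec\varrho$, in both cases we obtain

$$
\xi:=\{G(x_\alpha)-g(x_\alpha)\}/f\prec\Lambda^{O(1)}\varrho,\qquad G'(x_\alpha)-f\prec\Lambda^{O(1)}\varrho.
$$

Also $G''=O(\Lambda^2)$. Expanding $G$ about $x_\alpha$ and using Lemma 3.3, we find that the critical value equals

$$
x_\alpha-\xi+O_\prec(\Lambda^{O(1)}\varrho^2). \tag{18}
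$$

*Step 3: the law of $S_0+\xi$.* Let $\Lambda\le t\le N/\Lambda^{c_1}$, where $c_1$ is a large constant independent of $\eta$. Use the construction preceding Lemma A.3, and put $\bar\xi=E[\xi\mid\mathcal G]$.

Changing one sign exchanges two entries in the first column of $Z$, and likewise of $\hat Z$. Lemma A.4 and the bounded differences inequality give

$$
t(\xi-\bar\xi)\prec\Lambda^{O(1)}t\sqrt{n_t}/N=O(1/\Lambda).
$$

Expand $e^{\mathrm it(\xi-\bar\xi)}$ to a fixed order $p$. The remainder has expectation $O_\prec(\Lambda^{-p-1})$. The Taylor polynomial is a polynomial in $G(x_\alpha)$, whose coefficients are $\mathcal G$-measurable and bounded by powers of $N$.

Since $S\ge0$, we have $G(x_\alpha)=\int_{-1}^{x_\alpha}E_Aw_\Lambda(x-S(A))\,dx$ up to a negligible error. By Fourier inversion, $G(x_\alpha)^j$ is then an integral of

$$
E_{A^1,\dots,A^j}\exp\Big\{\mathrm i\sum_{b=1}^jt_bS(A^b)\Big\},\qquad |t_b|\le2\Lambda,
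$$

against a complex measure whose total variation is bounded by a power of $N$. Lemma A.3, with $t_0=t$, shows that $E[e^{\mathrm itS_0}G(x_\alpha)^j\mid\mathcal G]$ is negligible in mean.

As $p$ is arbitrary, $Ee^{\mathrm it(S_0+\xi)}$ is negligible. By (17), uniformly in $x$,

$$
P(S_0+\xi\le x)=EH(x-S_0-\xi)+O(\Lambda^{O(1)}/N).
$$

*Step 4: comparison with the oracle.* Combine the last display with (18) and expand in $\xi$. Whatever rule is used at equality, the rejection probability in either case is

$$
1-EH(x_\alpha-S_0)+E[w_\Lambda(x_\alpha-S_0)\,\xi]+O(\Lambda^{O(1)}\varrho^2).
$$

For the exact oracle test this equals $\alpha$. Subtracting gives

$$
E\phi-\alpha=E[w_\Lambda(x_\alpha-S_0)(\hat\xi-\xi^*)]+O(\Lambda^{O(1)}\varrho^2).
$$

Taylor's theorem also gives

$$
\hat\xi-\xi^*=f^{-1}E_A[w_\Lambda(x_\alpha-\|L\|^2)(S^*-\hat S)]+O_\prec(\Lambda^{O(1)}\varrho^2).
$$

Replacing $S_0$ by $\|L_0\|^2$ costs another error of the same order. This proves (5). ∎

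**Proof of Theorem 3.1.** Take $\varrho=N^{-\gamma/2}$ in Lemma 3.4. After division by a multiple of $\Lambda^4$, the variable $F_\alpha$ has the form required in Lemma 3.2. Hence $E\phi-\alpha=O(\Lambda^{O(1)}N^{-\gamma})$. Now choose $\eta$ small. ∎

**Proof of Theorem 3.2.** Here $k\asymp\kappa\asymp\sqrt N$ and $\delta\asymp N^{-\gamma/2}$. Let $L^\Pi$ and $B^\Pi$ be defined like $L$ and $B^\circ$, from the same $\beta$ and $\theta^\circ$, but with $\Pi(u)=\prod u_q$ in place of $C_N$.

Since $\Pi$ is a polynomial, (9) gives $B^\Pi\prec N^{-1/2}$ and $\hat B^\Pi-B^{*\Pi}\prec1/N$. Also $L+B^\circ=\beta+\sum e_iC_N(\theta_i^\circ)$. It follows that

$$
L+B^\circ=L^\Pi+B^\Pi+\frac{\kappa\delta}{k}\,h\operatorname{Im}(e^{\mathrm iku_1}\Omega)+O_\prec(\delta N^{-1/2}),\qquad \Omega=\frac1\kappa\sum_ie_ie^{\mathrm ik(\theta^\circ_{i1}-u_1)}. \tag{19}
$$

We first improve the rate in Lemma 3.1. By (3),

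$$
L=L^\Pi-\delta\cos(ku_1)h\beta_1+O_\prec(\delta N^{-1/2}).
$$

Thus $B^\circ=\delta\operatorname{Im}(e^{\mathrm iku_1}X)+O_\prec(N^{-1/2})$, where $X=h(\kappa\Omega/k+\mathrm i\beta_1)$. By (6), $L^\Pi X$ varies by $O_\prec(N^{-1/4})$ over one period in $u_1$. Lemma A.2(iii) gives $B-B^\circ\prec N^{-1/4}\omega^\gamma$. Hence

$$
\int_{\mathcal U}LB\prec\delta N^{-1/4}+\delta^2+N^{-1/2}.
$$

By (13), Lemma 3.4 applies with $\varrho=\max(N^{-1/2},N^{-\gamma})$. We use (15) with $\mu=N^{-(1+\gamma)/2}$. Since $0<\gamma<1$, the errors in both (5) and (15) are $o(N^{-\gamma})$ when $\eta$ is small.

Insert (19) in (15) and use $(\operatorname{Im}z)^2=(|z|^2-\operatorname{Re}z^2)/2$. The one-term-at-a-time argument in Step 4 of the proof of Lemma 3.2 shows that $E[F_\alpha L^\Pi\Omega]$ and $E[F_\alpha\Omega^2]$ are Lipschitz in $u_1$, with constant $\Lambda^{O(1)}$. Indeed, $L^\Pi$ and $\Omega$ are smooth functions of $u$ and the sums $W$ used there.

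The terms carrying a factor $e^{\mathrm iku_1}$ or $e^{2\mathrm iku_1}$ therefore integrate to $O(\Lambda^{O(1)}\delta/k)$. We are left with

$$
E\phi-\alpha=\frac{\kappa^2\delta^2}{2k^2f}\int h^2\,E\big[F_\alpha(|\Omega^*|^2-|\hat\Omega|^2)\big]+o(N^{-\gamma}). \tag{20}
$$

Put $\zeta=k/(2\kappa)\asymp1$, and let $\beta^0_1=\kappa y_1$ be the version of $\beta_1$ for the split $I_1$. By (9), $|\Omega^*|^2=4\sin^2(\zeta\beta_1)$ and

$$
\hat\Omega=\Omega^*\{\lambda e^{-\mathrm i(1-\lambda)ky_1}+(1-\lambda)e^{\mathrm i\lambda ky_1}\}+O_\prec(N^{-1/2}).
$$

Therefore

$$
|\Omega^*|^2-|\hat\Omega|^2=16\lambda(1-\lambda)\sin^2(\zeta\beta_1)\sin^2(\zeta\beta_1^0)+O_\prec(N^{-1/2}).
$$

For each $s$, Lindeberg's argument lets us replace $(L,\beta_1(s),L_0,\beta_1^0(s))$ by a Gaussian vector with the same covariance. The cross-covariance between the two splits carries the factor $\sum e_ia_i=\lambda_A-\lambda_{A^c}\prec N^{-1/2}$. The covariance of $\ell_u(Z_1)$ with $1(Z_{11}\le s)$ is zero under $\Pi$, and uniformly $O(\delta)$ under $C_N$.

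By Gaussian interpolation, we may take all four components to be independent, at a total cost $O(\Lambda^{O(1)}\delta)=o(1)$. Each kernel factor of $F_\alpha$ then has mean $f+o(1)$. Each squared sine has mean $\{1-e^{-2\zeta^2s(1-s)}\}/2$. Substitution in (20) gives

$$
E\phi-\alpha=\frac{\lambda(1-\lambda)f\|h\|^2}{2\zeta^2}\,\delta^2\int_0^1\big\{1-e^{-2\zeta^2s(1-s)}\big\}^2ds+o(N^{-\gamma}).
$$

The coefficient of $\delta^2$ is bounded away from zero, and $\delta^2\asymp N^{-\gamma}$. This proves the lower bound. The last assertion follows from Theorem 3.1. ∎

## References

Baringhaus, L. and Grübel, R. (2026). Pattern-based tests for two-dimensional copulas. arXiv:2605.13710.

Beare, B. K. and Seo, J. (2020). Randomization tests of copula symmetry. *Econometric Theory* 36. arXiv:1911.05307.

Bentkus, V. and Götze, F. (1996). Optimal rates of convergence in the CLT for quadratic forms. *Annals of Probability* 24.

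Borell, C. (1974). Convex measures on locally convex spaces. *Arkiv för Matematik* 12.

Bousquet, O., Klochkov, Y. and Zhivotovskiy, N. (2020). Sharper bounds for uniformly stable algorithms. *Conference on Learning Theory*. arXiv:1910.07833.

Bücher, A., Segers, J. and Volgushev, S. (2014). When uniform weak convergence fails: empirical processes for dependence functions and residuals via epi- and hypographs. *Annals of Statistics* 42.

Canay, I. A., Romano, J. P. and Shaikh, A. M. (2017). Randomization tests under an approximate symmetry assumption. *Econometrica* 85.

Chung, E. and Romano, J. P. (2013). Exact and asymptotically robust permutation tests. *Annals of Statistics* 41.

Erdős, L., Knowles, A. and Yau, H.-T. (2013). Averaging fluctuations in resolvents of random band matrices. *Annales Henri Poincaré* 14.

Götze, F. (1979). Asymptotic expansions for bivariate von Mises functionals. *Zeitschrift für Wahrscheinlichkeitstheorie und verwandte Gebiete* 50.

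Hoeffding, W. (1952). The large-sample power of tests based on permutations of observations. *Annals of Mathematical Statistics* 23.

Lyu, G. and Belalia, M. (2023). Testing the equality of the copulas of two multivariate populations with Bernstein polynomials. arXiv:2303.02510.

Ngounou Bakam, Y. I. and Pommeret, D. (2024). Smooth test for equality of copulas. *Electronic Journal of Statistics* 18.

Petrov, V. V. (1975). *Sums of Independent Random Variables*. Springer.

Quessy, J.-F. (2016). A general framework for testing homogeneity hypotheses about copulas. *Electronic Journal of Statistics* 10.

Rémillard, B. and Scaillet, O. (2009). Testing for equality between two copulas. *Journal of Multivariate Analysis* 100.

Segers, J. (2012). Asymptotics of empirical copula processes under non-restrictive smoothness assumptions. *Bernoulli* 18.

Seo, J. (2018). Randomization tests for equality in dependence structure. arXiv:1811.02105.

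Toulis, P. (2019). Asymptotic validity and finite-sample properties of approximate randomization tests. arXiv:1908.04218.
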